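\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\begin{document}

\title{A converse to Farkas lemma and S-lemma: classifying the functions that admit a theorem of the alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A converse to Farkas lemma and S-lemma}
\institute{}
\maketitle

\begin{abstract}
We determine all translation-invariant convex cones of continuous functions, containing the affine functions and one function of superlinear growth, in which the theorem of the alternative holds with $m$ constraints. In suitable common coordinates every member is a quadratic function plus a convex function of some of the variables, and the admissible values of $m$ are decided by an eigenvalue multiplicity. We also prove a converse for a single function. Its linear perturbations enjoy strong duality over all axis-parallel ellipsoids exactly when it has the form treated by the U-lemma of Yang, Xia and Wang, and over all ellipsoids exactly when it is convex or quadratic.
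\end{abstract}

\section{Introduction}
Two classical theorems certify the unsolvability of a nonlinear system by Lagrange multipliers. One is the convex extension \cite{R70} of the lemma of Farkas \cite{F1902}, which allows any number of constraints. The other is the S-lemma of Yakubovich \cite{Y1971,P2007}, which allows nonconvex quadratic functions but only one constraint. Yang, Xia and Wang \cite{YXW} joined the two in their U-lemma, for functions of the form $Q(x)+q(z)$ with $Q$ quadratic and $q$ convex.

Many other sufficient conditions are known. Hermitian quadratic functions allow two constraints \cite{BE}, and repeated eigenvalues allow more \cite{Beck,JL,WK}. Hu and Huang \cite{HH} obtained alternative theorems for certain polynomial systems, and Guo, Guo and Li \cite{GGL} recently did so for Jensen-type polynomials. For a given tuple of general functions there are criteria in terms of image sets \cite{Fr,DH}, conditional infima \cite{CD} and continuous selections of Lagrangian optimizers \cite{CDRS}. The convexity of the image of two quadratic functions is characterized in \cite{F2016}. In the negative direction there are counterexamples of higher degree \cite{Ju}.

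These results leave open which functions admit such a theorem. In particular, they do not say whether some third family, unrelated to convex and quadratic functions, would serve equally well. We answer this question for classes that are closed under sums, affine perturbations and changes of origin, and that contain a function of superlinear growth. No smoothness, convexity or algebraic structure is assumed. Theorem \ref{main} shows that the alternative with $m$ constraints holds in such a class if and only if, in common linear coordinates, all members have the form
\[
Q(x,z)+q(z),\qquad Q\text{ quadratic},\quad q\text{ convex},
\]
and for every nonconvex member the smallest eigenvalue of the normalized $x$-block of $Q$ is negative and has multiplicity at least $m$. Theorem \ref{single} is an exact converse of the U-lemma for one function, with no invariance or growth assumption. We know of no earlier converse of either kind.

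Section 2 collects notation and standard facts. Section 3 contains the classification. In Section 4 we treat trust-region problems with a general objective and classes with additional symmetry.

\section{Preliminaries}
All functions are real-valued and continuous on $\mathbb R^n$. Quadratic means polynomial of degree at most two. A function $f$ is \emph{coercive} if $f(w)\to+\infty$, and \emph{supercoercive} if $f(w)/\|w\|\to+\infty$, as $\|w\|\to\infty$. Vector inequalities are componentwise. We write $\partial_vf$ for the derivative along $v$ in the sense of distributions, and
\[
\Delta_vf(w)=f(w+v)-2f(w)+f(w-v).
\]
A \emph{mollification} of $f$ is its convolution with a smooth, compactly supported probability density. A function is convex if and only if all its mollifications have positive semidefinite Hessians.

\begin{definition}
The tuple $(f_0;f_1,\ldots,f_m)$ is \emph{lossless} if the following implication holds. If some $\widetilde w$ satisfies $f_i(\widetilde w)<0$ for $i=1,\ldots,m$ (Slater's condition), and the system
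\begin{equation}\label{sys}
f_0(w)<0,\qquad f_i(w)\le0,\quad i=1,\ldots,m,
\end{equation}
is unsolvable, then $f_0+\sum_{i=1}^m\mu_if_i\ge0$ on $\mathbb R^n$ for some $\mu_1,\ldots,\mu_m\ge0$. A set of functions has property $(S_m)$ if every such tuple of its members is lossless.
\end{definition}
Since constraints may be repeated, $(S_m)$ implies $(S_1)$. Convex functions have $(S_m)$ for every $m$, and quadratic functions have $(S_1)$. We need the following case of the U-lemma.

\begin{theorem}[U-lemma, \cite{YXW}]\label{U}
Fix a partition $w=(x,z)$ of the variables. The functions $Q(x)+q(z)$, with $Q$ quadratic and $q$ convex, have property $(S_1)$.
\end{theorem}

We also use three facts from convex analysis.
\begin{itemize}
\item[(F1)] Let $h$ be convex, and let $L(h)$ be its lineality space, the subspace of all $v$ for which $\partial_vh$ is constant. After a suitable linear function is added, $h$ is constant along $L(h)$ and coercive on $L(h)^\perp$ \cite[Theorem 13.4, Corollary 14.2.2]{R70}.
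\item[(F2)] If $F$ is supercoercive and not convex, there is an affine $\ell\le F$ such that $\{F=\ell\}$ is not convex. Indeed, the convex hull of the epigraph of $F$ is closed \cite[Section X.1.5]{HUL}. If $\ell$ supports the convex envelope at a point $p$ where the envelope is below $F$, then $p$ lies in the convex hull of $\{F=\ell\}$ but not in this set.
\item[(F3)] A convex function on an open convex set is differentiable on a dense subset \cite[Theorem 25.5]{R70}.
\end{itemize}

\section{The classification of alternative lemmas}
We call a set $\mathcal C$ of functions \emph{admissible} if
\begin{itemize}
\item[(H1)] $\mathcal C$ is a convex cone containing all affine functions;
\item[(H2)] $f(\cdot+a)\in\mathcal C$ for all $f\in\mathcal C$ and $a\in\mathbb R^n$;
\item[(H3)] $\mathcal C$ contains a supercoercive function $\rho$.
\end{itemize}
The convex functions, the quadratic functions and the class in Theorem \ref{U} are admissible.

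We first show that, under $(S_1)$, every member that is bounded below is convex. It is known that uniqueness of the minimizers of suitable perturbations forces convexity \cite{CV}. Here we have only a much weaker property. Call a set \emph{unsplit} if it meets every hyperplane that strictly separates two of its points. By compactness, the intersection of a nested family of compact unsplit sets is unsplit.

\begin{lemma}\label{split}
Let $G$ be supercoercive. Suppose there is a function $r$ such that $(G-r+\ell';\,r+\ell)$ is lossless for all affine $\ell,\ell'$. Then $\{G\le0\}$ is unsplit.
\end{lemma}
\begin{proof}
Otherwise there are $a,b\in\{G\le0\}$ and an affine $\ell$ with $\ell(a)<0<\ell(b)$ that has no zero in $\{G\le0\}$. For small $\eta>0$, it has no zero in the compact set $S=\{G\le\eta\}$ either. Choose $M$ so large that, on $S$, the function $g=r+M\ell$ has the sign of $\ell$ and satisfies $|g|\ge\eta-G$. Then $G-\eta-g\ge0$ on $\{g\le0\}$, and $g(a)<0$. Hence
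\[
G-\eta+(\mu-1)g\ge0\quad\text{on }\mathbb R^n
\]
for some $\mu\ge0$. Since $g(a)<0<g(b)$, this fails at $a$ or at $b$. \qed
\end{proof}

The next lemma passes repeatedly to sets of minimizers. This idea is adapted from Kuiper's top-sets and Banchoff's two-piece property in the theory of tight and taut sets \cite{Ban,CR}.

\begin{lemma}\label{top}
Let $\mathcal D$ be a convex cone of functions containing the affine functions, and let $F\in\mathcal D$ be supercoercive and not convex. Assume that
\begin{itemize}
\item[(a)] for each $g\in\mathcal D$, the function $g+NF$ is supercoercive for large $N$;
\item[(b)] $\{G\le0\}$ is unsplit for each supercoercive $G\in\mathcal D$.
\end{itemize}
Then there are an affine $\ell\le F$ and a compact convex set $E$ of dimension at least two, with relative boundary $\Gamma$, such that $F=\ell$ on $\Gamma$ and every $g\in\mathcal D$ agrees on $\Gamma$ with an affine function.
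\end{lemma}
\begin{proof}
By (F2) we may assume that $F\ge0$ and that $K_0=\{F=0\}$ is not convex. Call a compact set $K\subseteq K_0$ \emph{tight} if $K\cap\{g\le0\}$ is unsplit for all $g\in\mathcal D$. Nested intersections of tight sets are tight. The set $K_0$ is tight by (a) and (b), because
\[
K_0\cap\{g\le0\}=\bigcap_{N\ge N_0}\{g+NF\le0\}.
\]
If $K$ is tight and $g_0\in\mathcal D$ is nonnegative on $K$, then $K\cap\{g_0=0\}$ is tight, because
\[
K\cap\{g_0=0\}\cap\{g\le0\}=\bigcap_{N\ge0}\bigl(K\cap\{g+Ng_0\le0\}\bigr).
\]

Let $d$ be the least affine dimension of a nonconvex tight set. An unsplit subset of a line is convex, so $d\ge2$. Take a nonconvex tight set $K_1$ of dimension $d$ and a point $p\in(\operatorname{conv}K_1)\setminus K_1$. The property $p\in\operatorname{conv}K$ passes to nested intersections of compact sets, since an open half-space containing the intersection contains one of the sets. By Zorn's lemma there is a minimal tight $K\subseteq K_1$ with $p\in\operatorname{conv}K$. It is not convex, so $E=\operatorname{conv}K$ has dimension $d$.

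Let $y\in\Gamma$. Choose an affine $g_0$ that is nonnegative on $E$, vanishes at $y$, and does not vanish identically on $E$. The tight set $K\cap\{g_0=0\}$ has dimension less than $d$ and is therefore convex. Its convex hull contains $y$. Thus $\Gamma\subseteq K$, and consequently $p\in\operatorname{relint}E$.

Let $g\in\mathcal D$. The lower boundary of the compact set $\operatorname{conv}\{(w,g(w)):w\in K\}$ is the graph of a convex function on $E$, which has a subgradient at $p$. This gives an affine $\ell_g$ with $\ell_g\le g$ on $K$ and $p\in\operatorname{conv}(K\cap\{g=\ell_g\})$. The set $K\cap\{g=\ell_g\}$ is tight, so it equals $K$ by minimality. \qed
\end{proof}

\begin{proposition}\label{conv}
Let $\mathcal C$ be admissible with property $(S_1)$. Then every member of $\mathcal C$ with an affine minorant is convex. Moreover, for every $f\in\mathcal C$, the function $f+\lambda\rho$ is convex for large $\lambda$.
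\end{proposition}
\begin{proof}
Let $F\in\mathcal C$ be supercoercive. Every $g\in\mathcal C$ is bounded below on the compact set $\{F\le F(0)+1\}$. By $(S_1)$,
\begin{equation}\label{dom}
g+\mu F\ \text{ is bounded below for some }\mu\ge0.
\end{equation}
So assumption (a) of Lemma \ref{top} holds with $\mathcal D=\mathcal C$. Assumption (b) follows from Lemma \ref{split} with $r=0$.

Suppose that $F$ is not convex. Take $\ell,E,\Gamma$ from Lemma \ref{top} and replace $F$ by $F-\ell$. Then $F\ge0$ everywhere and $F=0$ on $\Gamma$. By (H2), $F$ agrees with an affine function on each translate of $\Gamma$.

If $\Gamma$ contained a segment, $F$ would be affine on all translates of that segment, and hence on a whole line. This is impossible for a supercoercive function. Therefore the midpoint of any two distinct points of $\Gamma$ lies in $\operatorname{relint}E$. It follows that
\begin{equation}\label{two}
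F=0\text{ at two distinct points of }\Gamma+y\quad\Longrightarrow\quad F=0\text{ on }\Gamma+y.
\end{equation}
Indeed, the affine function that agrees with $F$ on $\Gamma+y$ is nonnegative on $E+y$ and vanishes at a relative interior point.

Intersect $E$ with a two-dimensional plane in its affine hull through a relative interior point. The section is a planar convex body whose boundary lies in $\Gamma$ and contains no segment. The length of its chords in a fixed direction is a continuous function on a compact interval, zero at the endpoints and positive inside. So two different parallel chords have the same positive length. That is, there are $a\ne b$ and $u\ne0$ with
\[
a,\ b,\ a+u,\ b+u\in\Gamma.
\]
The sets $\Gamma+ju$ and $\Gamma+(j+1)u$ share the two points $a+(j+1)u$ and $b+(j+1)u$. By (\ref{two}) and induction, $F$ vanishes on $\Gamma+ju$ for all $j\ge0$. This contradicts supercoercivity, so $F$ is convex.

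If $f\in\mathcal C$ has an affine minorant, then $f+\epsilon\rho$ is supercoercive, and hence convex, for all $\epsilon>0$. Thus $f$ is convex. The last assertion follows from (\ref{dom}) with $F=\rho$. \qed
\end{proof}

\begin{theorem}[Classification]\label{main}
Let $\mathcal C$ be admissible and let $m\ge1$. The following are equivalent.
\begin{itemize}
\item[(i)] $\mathcal C$ has property $(S_m)$.
\item[(ii)] There are linear coordinates $w=(x,z)\in\mathbb R^k\times\mathbb R^{n-k}$, $0\le k\le n$, in which every $f\in\mathcal C$ has the form
\[
f(x,z)=Q_f(x,z)+q_f(z),\qquad Q_f\text{ quadratic},\quad q_f\text{ convex}.
\]
The matrices $A_f=\frac12\nabla^2_{xx}Q_f$ satisfy $A_\rho=I$ and, for all $f\in\mathcal C$,
\begin{equation}\label{mult}
f\text{ nonconvex}\ \Longrightarrow\ \lambda_{\min}(A_f)<0,\text{ with multiplicity at least }m.
\end{equation}
\end{itemize}
For $k=0$, condition (\ref{mult}) means that all members are convex.
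\end{theorem}
\begin{proof}
We first prove that (i) implies (ii). By Proposition \ref{conv}, $\rho$ is convex and
\[
\lambda(f)=\min\{\lambda\ge0:\ f+\lambda\rho\text{ is convex}\}
\]
is finite on $\mathcal C$. The functional $\lambda(\cdot)$ is subadditive and positively homogeneous.

\smallskip
\emph{Step 1. If $\lambda(f)>0$, then $h=f+\lambda(f)\rho$ satisfies $\dim L(h)\ge m$.}

Suppose that $s=\dim L(h)<m$. On an $s$-dimensional space there are $s+1$ linear forms whose maximum is positive away from the origin. By (F1), there are thus linear functions $\ell_1,\ldots,\ell_m$ such that $\max_i(h+\ell_i)$ is coercive. The $m$ constraints $h+\ell_i-h(0)-1\le0$ satisfy Slater's condition and define a compact set, on which $f$ is bounded below. By $(S_m)$, the function
\[
f+\mu h=(1+\mu)f+\mu\lambda(f)\rho
\]
has an affine minorant for some $\mu\ge0$. It is convex by Proposition \ref{conv}. Hence $\lambda(f)\le\mu\lambda(f)/(1+\mu)$, a contradiction.

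\smallskip
\emph{Step 2. A subspace along which all second differences are proportional.}

For $g\in\mathcal C$, let $\mathcal V(g)$ be the set of $m$-dimensional subspaces $V$ for which there is a number $\kappa_V(g)$ with
\begin{equation}\label{prop}
\Delta_vg(w)=\kappa_V(g)\,\Delta_v\rho(w)\qquad\forall v\in V,\ w\in\mathbb R^n.
\end{equation}
Supercoercivity gives $\Delta_v\rho\not\equiv0$ for $v\ne0$. Writing $\kappa_V(g)$ as a quotient of second differences, we see that $\mathcal V(g)$ is closed in the compact Grassmannian and that $\kappa_V(g)$ is unique and continuous on it. We claim that for every nonconvex $f\in\mathcal C$ there is
\begin{equation}\label{V}
V\in\bigcap_{g\in\mathcal C}\mathcal V(g)\quad\text{with}\quad\kappa_V(f)\le-\lambda(f).
\end{equation}

By compactness it suffices to treat finitely many members $g_1=f,g_2,\ldots,g_N$. For $c\in\mathbb R^N_+$ put
\[
\Lambda(c)=\lambda\Bigl(f+\sum_ic_ig_i\Bigr),\qquad h_c=f+\sum_ic_ig_i+\Lambda(c)\rho.
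\]
The function $\Lambda$ is convex. Since pointwise limits of convex functions are convex, $\liminf_{c\to0}\Lambda(c)\ge\lambda(f)>0$. By (F3), choose a small $c>0$ at which $\Lambda$ is differentiable. Step 1 gives an $m$-dimensional subspace $V_c\subseteq L(h_c)$. For $v\in V_c$ and any $w$, the function $c'\mapsto\Delta_vh_{c'}(w)$ is nonnegative and vanishes at $c$. Its partial derivatives vanish there, which means that
\[
\Delta_vg_i(w)+\frac{\partial\Lambda}{\partial c_i}(c)\,\Delta_v\rho(w)=0,\qquad i=1,\ldots,N.
\]
Thus $V_c\in\bigcap_i\mathcal V(g_i)$. The identity $\Delta_vh_c=0$ now reads
\[
\kappa_{V_c}(f)+\sum_ic_i\kappa_{V_c}(g_i)+\Lambda(c)=0.
\]
Letting $c\to0$ along a sequence for which $V_c$ converges proves the claim.

\smallskip
\emph{Step 3. If $V$ satisfies (\ref{V}), then $\partial_vg$ is affine for all $v\in V$ and $g\in\mathcal C$.}

Apply (\ref{prop}) to the translates of $\rho$. We obtain a function $\chi$ with
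\[
\Delta_v\rho(w+a)=\chi(a)\Delta_v\rho(w)\qquad\forall v\in V,\ w,a\in\mathbb R^n.
\]
It is continuous, $\chi(0)=1$ and $\chi(a+b)=\chi(a)\chi(b)$. Hence $\chi(a)=e^{\zeta^Ta}$ for some $\zeta\in\mathbb R^n$. If $\zeta^Tv<0$ for some $v\in V$, the second differences of the sequence $\rho(jv)$, $j\ge0$, are summable. Then $\rho(jv)=O(j)$, which contradicts supercoercivity. So $\zeta^Tv=0$ on $V$.

Fix $v\in V\setminus\{0\}$. For every step length, the second difference of $t\mapsto\rho(w+tv)$ is independent of $t$. Its second distributional derivative is therefore constant, and
\[
\rho(w+tv)=\rho(w)+t\beta(w)+\gamma e^{\zeta^Tw}t^2,\qquad\gamma=\tfrac12\Delta_v\rho(0)>0,
\]
for some function $\beta$. Convexity gives $2\rho(tv)\le\rho(u+2tv)+\rho(-u)$. Comparing the coefficients of $t^2$ yields $1\le2e^{\zeta^Tu}$ for all $u$, so $\zeta=0$. By (\ref{prop}), each $g\in\mathcal C$ satisfies
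\[
g(w+tv)=g(w)+t\beta_g(w)+\kappa_V(g)\gamma t^2,\qquad\beta_g=\partial_vg.
\]
If $g$ is convex, then $g+t\beta_g$ is convex for all real $t$. So $\beta_g$ and $-\beta_g$ are both convex, and $\beta_g$ is affine. A general member is the difference of the convex members $g+\lambda(g)\rho$ and $\lambda(g)\rho$.

\smallskip
\emph{Step 4. The normal form.}

Consider the subspace
\begin{equation}\label{X}
X=\{v:\ \partial_vg\text{ is affine for all }g\in\mathcal C\},
\end{equation}
and choose coordinates with $X=\{z=0\}$. Since $\nabla_xf$ is affine, every $f\in\mathcal C$ can be written as
\[
f(x,z)=x^TA_fx+2x^TB_fz+a_f^Tx+f(0,z)
\]
with $A_f$ symmetric. Supercoercivity gives $A_\rho\succ0$, and we choose the basis of $X$ so that $A_\rho=I$.

Let $f$ be nonconvex and take $V$ from (\ref{V}). By Step 3, $V\subseteq X$. The matrix $A_f+\lambda(f)I$ is positive semidefinite, and by (\ref{V}) its quadratic form is nonpositive on $V$. So $V$ lies in its kernel. This proves (\ref{mult}).

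Translations do not change $A_f$. By (\ref{mult}), the function $f(\cdot+a)+\lambda(f)\rho(\cdot+b)$ is therefore convex for all $f\in\mathcal C$ and all $a,b$. Averaging over $a$ and $b$ shows that
\[
\nabla^2\widetilde f(w)+\lambda(f)\nabla^2\widetilde\rho(0)\succeq0
\]
for all $w$ and all mollifications $\widetilde f$ of $f$ and $\widetilde\rho$ of $\rho$. Fixing $\widetilde\rho$, we conclude that $f(w)+\frac12\lambda(f)w^T\nabla^2\widetilde\rho(0)w$ is convex. Let $q_f$ be its restriction to $x=0$. Then $q_f$ is convex and $f-q_f$ is quadratic, which completes the proof of (ii).

\medskip
We now prove that (ii) implies (i). Let $\Phi=(f_0,\ldots,f_m)$ with $f_i\in\mathcal C$, and write $A_i=A_{f_i}$. It suffices to show that
\[
U=\{y\in\mathbb R^{m+1}:\ \Phi(w)<y\text{ for some }w\}
\]
is convex. Indeed, if (\ref{sys}) is unsolvable, then $0\notin U$. Separation gives a nonzero $\mu\ge0$ with $\mu^T\Phi\ge0$ on $\mathbb R^n$, and Slater's condition forces $\mu_0>0$.

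Let $P$ be the set of $\kappa\in\mathbb R^{m+1}$ for which there is an $m$-dimensional subspace $V\subseteq\mathbb R^k$ with $v^TA_iv=\kappa_i\|v\|^2$ for all $v\in V$ and all $i$. It has two properties.

\begin{itemize}
\item[(a)] \emph{If $\mu\ge0$ and $\mu^T\Phi$ is not convex, then $\mu^T\kappa<0$ for some $\kappa\in P$.}

The concave function $\varphi(\nu)=\lambda_{\min}(\sum_i\nu_iA_i)$ is negative at $\mu$ by (\ref{mult}). Take a point of differentiability $\nu>0$ close to $\mu$, and put $\kappa=\nabla\varphi(\nu)$. As $\varphi(\nu)<0$, the function $\nu^T\Phi$ is not convex, so the eigenspace of $\varphi(\nu)$ has dimension at least $m$. For each unit vector $v$ in it, $(v^TA_iv)_i$ is a supergradient of $\varphi$ at $\nu$ and hence equals $\kappa$. Thus $\kappa\in P$ and $\nu^T\kappa=\varphi(\nu)$. Since $\kappa$ is bounded independently of $\nu$, we have $\mu^T\kappa<0$ when $\nu$ is close enough to $\mu$.

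\item[(b)] \emph{For all $w$, $\kappa\in P$ and $s\ge0$, there is $w'$ with $\Phi(w')\le\Phi(w)+s\kappa$.}

Assume $\kappa\ne0$, and identify the associated $V$ with $V\times\{0\}$. For $v\in V$ we have $\Phi(w+v)=\Phi(w)+Tv+\|v\|^2\kappa$ with $T$ linear. The map $(v,\tau)\mapsto Tv+\tau\kappa$ acts between spaces of dimension $m+1$. If it is singular, take a nonzero $(v,\tau)$ in its kernel; then $v\ne0$. Otherwise take $(v,\tau)$ with $v\ne0$ in the preimage of the open negative orthant. In both cases $Tv+\tau\kappa\le0$. The equation $t^2\|v\|^2=s+t\tau$ has a root $t\ge0$, and $w'=w+tv$ works.
\end{itemize}

Let $c=\theta a+(1-\theta)b$ with $a,b\in\mathbb R^n$ and $\theta\in[0,1]$, and put
\[
J=\theta\Phi(a)+(1-\theta)\Phi(b)-\Phi(c).
\]
If $\mu\ge0$ and $\mu^T\kappa\ge0$ for all $\kappa\in P$, then $\mu^T\Phi$ is convex by (a), so $\mu^TJ\ge0$. By the bipolar theorem, $J$ lies in the closed convex cone generated by $P$ and $\mathbb R_+^{m+1}$. Hence for every $\epsilon>0$ there are finitely many $\kappa^j\in P$ and $s_j\ge0$ with $\sum_js_j\kappa^j\le J+\epsilon\mathbf1$. Applying (b) once for each $j$, starting from $c$, we reach a point $w$ with
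\[
\Phi(w)\le\theta\Phi(a)+(1-\theta)\Phi(b)+\epsilon\mathbf1.
\]
Therefore $U$ is convex. \qed
\end{proof}

\begin{remark}
The main assertion is that (i) implies (ii). The reverse implication uses the familiar device of moving inside a multiple eigenspace, as in \cite{JL,WK}. It yields the convex Farkas lemma for $k=0$, the S-lemma for $k=n$ and $m=1$, the Hermitian S-lemma for $k=n$ and $m=2$, and Theorem \ref{U}. The moves in (b) do not change $z$, so any number of convex constraints on $z$ alone may be added to (\ref{sys}), as in \cite{YXW}.
\end{remark}

\begin{remark}
The dependence of $Q_f$ on $z$ is needed. On $\mathbb C^2$, consider all sums of a Hermitian form in $\xi$, a real affine function and a convex function of $z=\operatorname{Im}\xi_1$. A Hermitian form that takes a negative value is negative definite on a real plane, which meets $\{z=0\}$ nontrivially. So (ii) holds with $m=1$ and $\rho=\|\xi\|^2$. This class contains both $-\|\xi\|^2$ and nonquadratic functions, so Theorem \ref{U} does not cover it in any linear coordinates.
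\end{remark}

The next two classes have property $(S_1)$ and contain a nonconvex function that is bounded below. They show that (H2) cannot be dropped, and that supercoercivity in (H3) cannot be weakened to coercivity.

\begin{example}\label{radial}
Let $n\ge2$, and consider the functions $\phi(\|w\|^2)+\ell(w)$ with $\phi$ convex on $\mathbb R$ and $\ell$ affine. They satisfy (H1) and (H3) and include $(\|w\|^2-1)^2$. Given two of them, choose $v\ne0$ on which both linear parts are nonpositive. Moving from $\theta a+(1-\theta)b$ along $v$ until $\|w\|^2=\theta\|a\|^2+(1-\theta)\|b\|^2$ shows that $U$ is convex.
\end{example}

\begin{example}
On $\mathbb R^2$ put $u=w_2-w_1^2$, and consider all quadratic functions of $(w_1,u)$. They have property $(S_1)$ by the S-lemma. They satisfy (H1) because $w_2=u+w_1^2$, and (H2) because translations of $w$ act affinely on $(w_1,u)$. They include the coercive Rosenbrock function $100u^2+(1-w_1)^2$.
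\end{example}

\section{Applications}
\subsection{Trust-region problems with a general objective}
For a continuous function $f$, consider
\[
({\rm TR})\qquad\min\{f(w)+c^Tw:\ (w-a)^TD(w-a)\le1\},\qquad D\succ0.
\]
We say that \emph{strong duality} holds if the Lagrangian dual of (TR) attains the optimal value of (TR). Diagonal matrices $D$ correspond to a rescaling of the individual variables. The next theorem shows that the U-lemma accounts for every objective that has strong duality under all such rescalings.

\begin{theorem}[Converse of the U-lemma]\label{single}
For a continuous $f:\mathbb R^n\to\mathbb R$, the following are equivalent.
\begin{itemize}
\item[(i)] Strong duality holds for (TR) for all $a,c$ and all diagonal $D\succ0$.
\item[(ii)] The variables can be partitioned into two possibly empty groups $x$ and $z$ so that $f=Q(x)+q(z)$, with $Q$ quadratic and $q$ convex.
\end{itemize}
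\end{theorem}
\begin{proof}
Write $D=\operatorname{diag}(d)$, $r_d(w)=w^TDw$ and $f_d=f+r_d$. Statement (i) says that $(f+\ell';\,r_d+\ell)$ is lossless for all $d>0$ and all affine $\ell,\ell'$. So (ii) implies (i) by Theorem \ref{U}. Now assume (i). We may suppose that $f$ is not convex.

\smallskip
\emph{Step 1. If $d>0$ and $f_d$ has an affine minorant, then $f_d$ is convex.}

Let $F=f_d+\epsilon\|\cdot\|^2$ with $\epsilon>0$. Let $\mathcal D$ consist of the functions $\alpha F+r_e+\ell$ with $\alpha\ge0$, $e\ge0$ and $\ell$ affine. All of them have affine minorants, so assumption (a) of Lemma \ref{top} holds. A member with $\alpha=0$ is convex. A member with $\alpha>0$ is a positive multiple of $f+r_{d'}+\ell'$ with $d'>0$ and $\ell'$ affine, to which Lemma \ref{split} applies with $r=r_{d'}$. So assumption (b) holds too.

If $F$ were not convex, there would be an infinite set $\Gamma$ on which each $w_i^2$ agrees with an affine function. By repeatedly lowering degrees, every polynomial would agree on $\Gamma$ with a combination of the $2^n$ square-free monomials. Polynomial interpolation then gives $|\Gamma|\le2^n$, a contradiction. So $F$ is convex, and we let $\epsilon\to0$.

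\smallskip
\emph{Step 2. The convexity threshold has a flat direction.}

For $d>0$ let $t(d)=\min\{t\ge0:f_{td}\text{ is convex}\}$. This number is positive. It is finite by Step 1, since (i) makes $f+\mu r_d$ bounded below for large $\mu$. We claim that
\begin{equation}\label{flat}
L(f_{t(d)d})\ne\{0\}.
\end{equation}
Rescale $d$ so that $t(d)=1$, and suppose that (\ref{flat}) fails. By (F1), some affine perturbation $h$ of $f_d$ is coercive with minimum $0$. Choose $M$ so that $g=r_d-M\le-1$ on $\{h\le1\}$. The function $h-g-1$ is an affine perturbation of $f$ and is nonnegative on $\{g\le0\}$. Hence
\[
h-1+(\mu-1)g\ge0\quad\text{on }\mathbb R^n
\]
for some $\mu\ge0$. Evaluation at a minimizer of $h$ gives $\mu<1$. Thus $f_{td}$ has an affine minorant for $\mu<t<1$. It is convex by Step 1, which contradicts $t(d)=1$.

\smallskip
\emph{Step 3. Reduction to one matrix.}

Fix a mollification $\widetilde f$ of $f$, and put
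\[
H=\tfrac12\nabla^2\widetilde f(0),\qquad X_f=\{v:\ \partial_vf\text{ is affine}\}.
\]
For $v$ in the subspace $X_f$, the gradient of $\partial_vf$ is $2Hv$. If $f_d$ is convex, then $H+D\succeq0$ and $L(f_d)\subseteq X_f\cap\ker(H+D)$. By (\ref{flat}), $H+t(d)D$ is positive semidefinite and singular. So $H+tD\succeq0$ exactly when $t\ge t(d)$, and $H+tD\succ0$ when $t>t(d)$. For every $d>0$ we conclude:
\begin{itemize}
\item[($\alpha$)] if $H+D\succeq0$, then $f_d$ is convex;
\item[($\beta$)] if $H+D\succeq0$ has a one-dimensional kernel, this kernel lies in $X_f$.
\end{itemize}

\emph{Step 4. Separation of the variables.}

Join two indices $i\ne j$ when $H_{ij}\ne0$. Let $J$ be a connected component of this graph whose principal submatrix $H_J$ is not positive semidefinite. We show that $\mathbb R^J\subseteq X_f$.

Call a positive $d\in\mathbb R^J$ \emph{simple} if $H_J+D$ is positive semidefinite with a one-dimensional kernel. This kernel lies in $X_f$, by ($\beta$) applied with large entries outside $J$. To find a simple vector, start from $d=-\lambda_{\min}(H_J)\mathbf1$. Increasing an entry $d_i$ at which some kernel vector is nonzero lowers the dimension of the kernel by exactly one, and we repeat this as needed.

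Choose a simple $d$ whose kernel vector $v$ has a support $S$ of largest cardinality. For $u\in\mathbb R^S$ close to $v$, define
\[
d'_i=-(H_Ju)_i/u_i\quad(i\in S),\qquad d'_i=d_i\quad(i\in J\setminus S).
\]
Then $d'$ is close to $d$, and $(H_J+D')u$ vanishes on $S$. The smallest eigenvalue $\theta$ of $H_J+D'$ is close to zero and has multiplicity one, with an eigenvector $v'$ close to $v$. So $d'-\theta\mathbf1$ is simple, and the support of $v'$ equals $S$ by maximality. Therefore
\[
\theta\,u^Tv'=v'^T(H_J+D')u=0,
\]
which gives $\theta=0$. Now $H_J+D'\succeq0$ and $u^T(H_J+D')u=0$, so $u$ spans the kernel. Thus $u\in X_f$ and $(H_Ju)_i=0$ for $i\in J\setminus S$. This holds on an open subset of $\mathbb R^S$. Hence $\mathbb R^S\subseteq X_f$, and $H_{ij}=0$ for $i\in J\setminus S$, $j\in S$. Connectedness gives $S=J$.

Let $x$ collect the variables of all such components, and let $z$ collect the rest. Then $\nabla_xf$ is affine and independent of $z$, so $f=Q(x)+q(z)$ with $Q$ quadratic. The $z$-block of $H$ is positive semidefinite. Apply ($\alpha$) with $d$ large on $x$ and equal to $\epsilon$ on $z$. It shows that $q(z)+\epsilon\|z\|^2$ is convex for all $\epsilon>0$, so $q$ is convex. \qed
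\end{proof}

By Example \ref{radial}, Euclidean balls alone would not suffice in (i) when $n\ge2$. If all ellipsoids are allowed, only the two classical cases remain.

\begin{corollary}\label{ell}
Strong duality holds for (TR) for all $a,c$ and all $D\succ0$ if and only if $f$ is convex or quadratic. Consequently, a convex cone with property $(S_1)$ that contains all convex quadratic functions consists only of convex functions or only of quadratic functions.
\end{corollary}
\begin{proof}
Sufficiency is classical. For necessity, suppose that $f$ is not quadratic. Then $X_f\ne\mathbb R^n$, so some basis of $\mathbb R^n$ has no vector in $X_f$. Apply Theorem \ref{single} in this basis. The basis vectors of the group $x$ lie in $X_f$, so this group is empty and $f$ is convex.

Every member of the cone is thus convex or quadratic. If it contained a nonconvex $f$ and a nonquadratic $g$, then $f$ would be quadratic, and $f+\epsilon g$ would be neither convex nor quadratic for small $\epsilon>0$. \qed
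\end{proof}

\subsection{Symmetric classes and systems with many constraints}
\begin{corollary}
Let $\mathcal C$ be admissible with property $(S_m)$.
\begin{itemize}
\item[(a)] If $m>n$, then all members are convex.
\item[(b)] If $\mathcal C$ is invariant under orthogonal changes of variables, then all members are convex or all members are quadratic.
\item[(c)] If $\mathcal C$ is a linear space, then all members are quadratic.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) is immediate from (\ref{mult}). In (b), the subspace (\ref{X}) is invariant under the orthogonal group, so $k=0$ or $k=n$. In (c), the members $\pm(g(\cdot+a)-g)$ have zero $x$-block and are convex by (\ref{mult}). So $g(\cdot+a)-g$ is affine for every $a$. Hence all first derivatives of $g$ are affine. \qed
\end{proof}
Part (a) is a converse of the convex Farkas lemma, and part (c) is a converse of the S-lemma.

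Finally, consider the objective $w^TAw+b^Tw+\|w\|^p$ of the $p$-regularized subproblem, with $p>2$ and $\lambda_{\min}(A)<0$. It is nonconvex and bounded below. By Proposition \ref{conv}, it belongs to no admissible class with property $(S_1)$. This explains the role of the auxiliary variable $z\ge\|w\|^2$ in \cite{YXW}: no admissible class can treat this objective in its original variables.

\section{Conclusion}
We have classified the admissible classes in which the theorem of the alternative holds, for every number of constraints. All of them are built from convex and quadratic functions. For a single objective, strong duality over axis-parallel ellipsoids characterizes the functions of the U-lemma, and strong duality over all ellipsoids characterizes the convex and the quadratic functions. Two questions remain open. One is to describe the objectives with strong duality over all Euclidean balls. The other is to classify the translation-invariant classes that contain a coercive member but no supercoercive one, where the Rosenbrock example shows that nonlinear changes of variables must appear.

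\end{document}
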